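# Extension and global univalence properties of $P_\#$-matrices, and a counterexample to Chamberland's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $P_\#$-matrix is a square matrix that reverses the sign of no nonzero vector in its range. We show that every $P_\#$-matrix of rank at most two agrees on its range with a $P$-matrix, and that this fails for each higher rank. Next, we consider maps whose Jacobians are $P_\#$-matrices with a fixed range $S$. The Gale–Nikaidô theorem on rectangles, read as injectivity along the translates of $S$, holds for all such maps if and only if $S$ has a basis with pairwise disjoint supports. The same conclusion holds if the Jacobians are $Z$-matrices, or if the domain is the whole space and either the Jacobian is bounded or $\dim S\le 2$. The last case rests on a planar eigenvalue criterion, which we show to fail in dimension three. We exhibit a non-injective real analytic map of $\mathbb R^3$ with constant Jacobian determinant, all of whose Jacobian eigenvalues have modulus between $1$ and $3$. Hence Chamberland's conjecture is false in every dimension $n\ge 3$.

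*MSC:* 15B48, 26B10, 90C33

*Keywords:* $P_\#$-matrix; $P$-matrix; Linear complementarity problem; Gale–Nikaidô theorem; Conservation law; Chamberland's conjecture

## 1. Introduction

All matrices in this article are real. The range of $A\in\mathbb R^{n\times n}$ is written $R(A)$, and $e^1,\dots,e^n$ is the standard basis of $\mathbb R^n$. For $x,y\in\mathbb R^n$, the inner product is $\langle x,y\rangle$ and the entrywise product is $x\circ y$. Inequalities between vectors hold coordinatewise. In particular, $x<0$ means that every coordinate of $x$ is negative. Given $q\in\mathbb R^n$, the *linear complementarity problem* $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge0$ and $\langle x,Ax+q\rangle=0$. An *open rectangle* is a product of open intervals, bounded or not. The Jacobian matrix of a map $F$ is denoted by $F'(x)$.

A matrix with positive principal minors is a *$P$-matrix*. Much of the interest in this class comes from the following two results.

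**Theorem 1.1.** [5] *For $A\in\mathbb R^{n\times n}$, the following statements are equivalent:*

(a) *$A$ is a $P$-matrix.*

(b) *$x\circ Ax\le0\Longrightarrow x=0$.*

(c) *$LCP(A,q)$ has exactly one solution for each $q\in\mathbb R^n$.*

**Theorem 1.2.** (Gale and Nikaidô [8]) *Let $\Omega\subseteq\mathbb R^n$ be an open rectangle and let $F:\Omega\to\mathbb R^n$ be of class $C^1$. If $F'(x)$ is a $P$-matrix for all $x\in\Omega$, then $F$ is injective.*

A singular version of condition (b) was proposed by Rajesh Kannan and Sivakumar [17]. One calls $A$ a *$P_\#$-matrix* if
$$x\in R(A),\quad x\circ Ax\le0\ \Longrightarrow\ x=0 .$$
Jeyaraman and Sivakumar [9] used this notion to study singular $Z$-matrices, that is, singular matrices with nonpositive off-diagonal entries. They also showed that, for a $P_\#$-matrix $A$, the problem $LCP(A,q)$ has at most one solution in $R(A)$. Our objective is to find out how much of the theory of $P$-matrices passes to this class. We consider two questions.

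The first is whether a $P_\#$-matrix is simply a $P$-matrix seen on a subspace. Let us call $M$ a *$P$-extension* of $A$ if $M$ is a $P$-matrix and $Mx=Ax$ for all $x\in R(A)$. A matrix with a $P$-extension is clearly a $P_\#$-matrix. Further, $LCP(M,q)$ is then uniquely solvable for all $q$ and has the same solutions in $R(A)$ as $LCP(A,q)$. The corresponding question for monotone operators has a positive answer, by Minty's theory [13]. In Corollary 2.2, we prove that all $P_\#$-matrices of rank $r$ have $P$-extensions if and only if $r\le2$. In higher rank, even nonlinear extensions may fail to exist.

The second question concerns Theorem 1.2. Let $S$ be a subspace of $\mathbb R^n$ and let $\Omega\subseteq\mathbb R^n$ be open. We call a $C^1$ map $F:\Omega\to S$ a *$P_\#$-map over $S$* if every $F'(x)$ is a $P_\#$-matrix with range $S$. Maps with values in a subspace arise whenever a system $\dot x=-F(x)$ has linear conservation laws. Trajectories then stay in the sets $(a+S)\cap\Omega$, which we call *classes*, and one asks whether $F$ is injective on each class. Theorem 3.1 characterizes the subspaces for which this always holds on rectangles. It fails even for a single conservation law in three variables. Theorem 3.2 shows that it holds for every $S$ when the Jacobians are $Z$-matrices, which is the setting of [9]. Theorem 3.3 gives the conclusion on the whole space, provided that the Jacobian is bounded or $\dim S\le 2$.

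The case $\dim S=2$ uses the following result.

**Theorem 1.3.** (Fernandes, Gutierrez and Rabanal [7]) *Let $G:\mathbb R^2\to\mathbb R^2$ be differentiable and let $\delta>0$. If no $G'(x)$ has an eigenvalue in $[0,\delta)$, then $G$ is injective.*

This leads us to eigenvalue criteria in higher dimensions. Chamberland conjectured [3] that a $C^1$ map of $\mathbb R^n$ into itself is injective whenever the moduli of its Jacobian eigenvalues are bounded away from zero. For $n=2$ this was proved by Cobo, Gutierrez and Llibre [4]. In Theorem 3.4 we give an explicit counterexample for $n=3$. Thus the conjecture is decided in every dimension.

Let us mention some related work. Injectivity on classes has been studied extensively for chemical reaction networks, through sign conditions on whole families of matrices [1,6,15]. Mas-Colell [12] extended Theorem 1.2 to polytopes by imposing a determinant condition on each face. Smyth and Xavier [18] found non-injective polynomial maps, in certain dimensions greater than two, whose Jacobians have no eigenvalue in $[0,\infty)$. Chamberland's conjecture for all $n$ implies the Jacobian conjecture [3], by the reduction in [2]. The counterexample to the latter announced by L. Alpöge in 2026 therefore bears on Chamberland's conjecture as well, but the reduction increases the number of variables. Our example is independent of it and has the least possible dimension.

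The article is organized as follows. Section 2 deals with $P$-extensions. Section 3 treats univalence, first on rectangles and then on the whole space, and ends with the counterexample to Chamberland's conjecture.

## 2. Extension to $P$-matrices

We say that a linear map $L:S\to\mathbb R^n$ has the *$P$-property* if $x\in S$ and $x\circ Lx\le0$ imply $x=0$. Such a map is injective. Hence, if $R(A)\subseteq S$ and the restriction of $A$ to $S$ has the $P$-property, then $R(A)=S$ and $A$ is a $P_\#$-matrix.

### 2.1. Matrices of rank at most two

We begin with the positive result. Here $L$ need not map $S$ into itself.

**Theorem 2.1.** *Let $\dim S\le2$ and let $L:S\to\mathbb R^n$ have the $P$-property. Then there is a $P$-matrix $M$ with $Mx=Lx$ for all $x\in S$.*

**Proof.** We may assume that $S\neq\{0\}$. Write $y=Lx$. Choose an index set $J$, minimal under inclusion, such that every nonzero $x\in S$ satisfies $x_iy_i>0$ for some $i\in J$. After renumbering, $J=\{1,\dots,k\}$.

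It is enough to find a $P$-matrix $N$ of order $k$ with $y_J=Nx_J$ on $S$. Indeed, $x\mapsto x_J$ is injective on $S$, so there is a matrix $K$ with $(y-x)_{J^c}=Kx_J$ on $S$. Then
$$M=\begin{pmatrix}N&0\\K&I\end{pmatrix}$$
has the required properties. If $\dim S=1$, then $k=1$ and $N$ is a positive scalar.

Let $\dim S=2$. Parametrize the unit circle of $S$ by an angle $\theta$, and regard $x_i$ and $y_i$ as functions of $\theta$. Let $i\in J$. By minimality, the set on which $x_iy_i>0$ is nonempty. It therefore has the form $(a_i,b_i)+\pi\mathbb Z$, where $0<b_i-a_i\le\pi$. The functions $x_i$ and $y_i$ are, in some order, multiples of
$$f_i(\theta)=\sin(\theta-a_i)\quad\text{and}\quad g_i(\theta)=\sin(b_i-\theta),$$
with nonzero multipliers of the same sign.

These $k$ sets cover $\mathbb R$, so $k\ge2$. By minimality, none of them contains another. We may thus label them so that $a_1<\dots<a_k<a_1+\pi$. Extend the notation to all integers by $a_{i+k}=a_i+\pi$ and $b_{i+k}=b_i+\pi$. The sequence $(b_i)$ is then increasing too. The point $a_{i+1}$ belongs to some $(a_j,b_j)$ with $j\le i$, and so
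$$a_i<a_{i+1}<b_i\le a_i+\pi .$$
Evaluation at $a_i$ and $a_{i+1}$ shows that $g_i=\alpha_if_i-\beta_if_{i+1}$, where
$$\alpha_i=\frac{\sin(b_i-a_{i+1})}{\sin(a_{i+1}-a_i)}>0,\qquad \beta_i=\frac{\sin(b_i-a_i)}{\sin(a_{i+1}-a_i)}\ge0 .$$
Since $f_{k+1}=-f_1$, we obtain $g=N_0f$. Here $N_0$ has diagonal $\alpha_1,\dots,\alpha_k$, superdiagonal $-\beta_1,\dots,-\beta_{k-1}$, the entry $\beta_k$ in position $(k,1)$, and zeros elsewhere. Its proper principal minors are products of the $\alpha_i$, and
$$\det N_0=\alpha_1\cdots\alpha_k+\beta_1\cdots\beta_k>0 .$$
Thus $N_0$ is a $P$-matrix.

The graph of $N_0$ is a $k$-dimensional subspace of $\mathbb R^k\times\mathbb R^k$ containing no nonzero pair $(f,g)$ with $f\circ g\le0$. This property is preserved if $f_i$ and $g_i$ are interchanged, or are multiplied by nonzero scalars of the same sign. Hence some $k$-dimensional subspace with this property contains $(x_J,y_J)$ for all $x\in S$. It contains no pair $(0,g)$ with $g\ne0$, so it is the graph of a matrix $N$. By Theorem 1.1, $N$ is a $P$-matrix. □

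Kellogg [10] proved that every eigenvalue $\mu$ of a $P$-matrix of order $n\ge2$ satisfies $|\arg\mu|<\pi-\pi/n$. The following consequence will be used in Theorem 3.3.

**Corollary 2.1.** *Let $A$ be a $P_\#$-matrix of order $n\ge2$. Then every eigenvalue $\mu$ of the restriction of $A$ to $R(A)$ is nonzero and satisfies $|\arg\mu|<\pi-\pi/n$.*

**Proof.** There is an $A$-invariant subspace of $R(A)$, of dimension one or two, on which $A$ has the eigenvalue $\mu$. By Theorem 2.1, $A$ agrees on this subspace with a $P$-matrix of order $n$. So $\mu$ is an eigenvalue of that matrix. □

### 2.2. Matrices of rank three and higher

We now construct a $P_\#$-matrix of rank three with no $P$-extension. Indices of vectors in $\mathbb R^3$ are read modulo $3$. Let $T$ be the cyclic shift, $(Tu)_j=u_{j+1}$, and put
$$B=-2I+3T-T^2,\qquad C=6I-9T+T^2 .$$
Using $T^3=I$, one finds that
$$C=-2T^2-3B,\qquad CB=35(T-T^2).\tag{2.1}$$
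In this subsection, let $S=\{(u,Cu):u\in\mathbb R^3\}\subseteq\mathbb R^6$. For $\varepsilon\ge0$, define
$$A_\varepsilon=\begin{pmatrix}B+\varepsilon I&0\\ C(B+\varepsilon I)&0\end{pmatrix},\qquad W_\varepsilon=\{(x,A_\varepsilon x):x\in S\}.$$
Then $R(A_\varepsilon)\subseteq S$, and $A_\varepsilon x=A_0x+\varepsilon x$ for $x\in S$.

For a pair $z=(x,y)\in\mathbb R^6\times\mathbb R^6$, we write $x=(u,v)$ and $y=(u',v')$, with blocks in $\mathbb R^3$. By (2.1), the six linear forms
$$\varphi_j(z)=v'_j-35u_{j+1}+35u_{j+2},\qquad \psi_j(z)=v_j+2u_{j+2}+3u'_j$$
vanish on $W_0$. Note that $W_0$ is invariant under applying $T$ to all four blocks simultaneously.

**Lemma 2.1.** *For every $\varepsilon>0$, $A_\varepsilon$ is a $P_\#$-matrix with range $S$.*

**Proof.** Suppose that $0\ne x\in S$ and $x\circ A_\varepsilon x\le0$. Set $y=A_0x$. Then
$$x_iy_i<0\quad\text{whenever }x_i\ne0.\tag{2.2}$$
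The columns of $B$ sum to zero, so $u'_1+u'_2+u'_3=0$. By (2.2), neither $u>0$ nor $u<0$ is possible. Also $u\neq 0$. Hence, up to a cyclic shift and a change of sign, the sign pattern of $u$ is one of
$$(0,-,0),\quad(0,-,-),\quad(+,-,0),\quad(+,-,-).$$
We may therefore assume that $u_1\ge0$, $u_2<0$ and $u_3\le0$. Then $u_2'>0$ by (2.2). Since $\psi_2$ and $\varphi_2$ vanish on $W_0$,
$$v_2=-2u_1-3u_2'<0,\qquad v_2'=35(u_3-u_1)\le0 .$$
This contradicts (2.2). □

Let us call a pair $(x,y)$ *reversed* if $x\circ y<0$. The next result says that the six relations are forced on any enlargement of $W_0$ without reversed pairs.

**Lemma 2.2.** *If $W_0+\mathbb Rz$ contains no reversed pair, then $\varphi_j(z)=\psi_j(z)=0$ for $j=1,2,3$.*

**Proof.** By cyclic symmetry, it suffices to treat $j=2$. The choices $u=(0,-1,0)$ and $u=(0,-3,-2)$ give the following elements $z^1=(x^1,y^1)$ and $z^2=(x^2,y^2)$ of $W_0$:
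$$x^1=(0,-1,0,9,-6,-1),\qquad y^1=(-3,2,1,-35,0,35),$$
$$x^2=(0,-3,-2,25,0,-15),\qquad y^2=(-7,0,7,-35,-70,105).$$

Suppose that $\varphi_2(z)=v_2'+35u_1-35u_3\ne0$. After scaling, $\varphi_2(z)=3$. The coordinates $u_1,u_3$ take arbitrary values on $W_0$. Adding an element of $W_0$ to $z$, we may thus assume that $35u_1=-35u_3=1$, and then $v_2'=1$. Now consider $z^1+tz$ for small $t>0$. The products in positions $2$, $4$ and $6$ are negative, since they are so for $z^1$. The products in positions $1$, $3$ and $5$ are negative, since $u_1>0$, $u_3<0$ and $v_2'>0$. So $z^1+tz$ is reversed, a contradiction.

Suppose next that $\psi_2(z)=v_2+2u_1+3u_2'\ne0$. The coordinates $u_1,u_2'$ also take arbitrary values on $W_0$. As before, we may assume that $v_2=2u_1=3u_2'=1$. Consider $z^2+tz$ for small $t>0$. The products in positions $3$, $4$ and $6$ remain negative, and those in positions $1$, $2$ and $5$ become negative. This is again a contradiction. □

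We now show that there is a point at which no value is compatible with $A_\varepsilon$.

**Theorem 2.2.** *Let $x^*=(1,2,3,1,-1,1)$. For all sufficiently small $\varepsilon>0$, the following holds. For every $y\in\mathbb R^6$, there is $x\in R(A_\varepsilon)$ such that*
$$(x^*-x)\circ(y-A_\varepsilon x)<0 .$$

**Proof.** Suppose that the assertion fails for a sequence of positive numbers $\varepsilon_k\to0$ and vectors $y^{(k)}$. Then $W_{\varepsilon_k}+\mathbb R(x^*,y^{(k)})$ contains no reversed pair. For elements of $W_{\varepsilon_k}$, this follows from Lemma 2.1. Every other element is a nonzero multiple of some $(x^*-x,\ y^{(k)}-A_{\varepsilon_k}x)$ with $x\in S$.

Normalize $(x^*,y^{(k)})$ to unit length and pass to a convergent subsequence. Its limit is a unit vector $z=(tx^*,y)$ with $t\ge0$. The set of reversed pairs is open, so $W_0+\mathbb Rz$ contains none. By Lemma 2.2, all the $\varphi_j$ and $\psi_j$ vanish at $z$. These six equations determine the second component of a pair from the first, and they give
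$$y=t\left(-\tfrac73,-\tfrac13,-\tfrac53,-35,70,-35\right).$$
As $z\ne0$, we have $t>0$. But then $z$ itself is reversed, a contradiction. □

Recall that a map $\Phi:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-function* [14] if, whenever $x\ne\tilde x$, there is an index $i$ with $x_i\ne\tilde x_i$ and $(x_i-\tilde x_i)(\Phi_i(x)-\Phi_i(\tilde x))\ge0$. No continuity is assumed here. Every $P$-matrix defines a $P_0$-function.

**Corollary 2.2.** *For a positive integer $r$, the following statements are equivalent:*

(a) *$r\le2$.*

(b) *Every $P_\#$-matrix of rank $r$, of any order, has a $P$-extension.*

(c) *Every $P_\#$-matrix of rank $r$, of any order, agrees on its range with a $P_0$-function.*

**Proof.** (a) $\Longrightarrow$ (b) follows from Theorem 2.1, and (b) $\Longrightarrow$ (c) is clear.

(c) $\Longrightarrow$ (a): Let $r\ge3$ and take $\varepsilon$ as in Theorem 2.2. By Lemma 2.1, $A_\varepsilon\oplus I_{r-3}$ is a $P_\#$-matrix of rank $r$. Suppose that it agrees on its range with a map $\Phi$. Let $y$ consist of the first six coordinates of $\Phi(x^*,0)$, and let $x$ be given by Theorem 2.2. The points $(x^*,0)$ and $(x,0)$ show that $\Phi$ is not a $P_0$-function. □

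## 3. Global univalence

Let $F$ be a $P_\#$-map over $S$. Its restriction to a class $(a+S)\cap\Omega$ is described by the *reduced map* $G(x)=F(a+x)$, from an open subset of $S$ into $S$. The derivative $G'(x)$ is the restriction of $F'(a+x)$ to $S$. It has the $P$-property, and so it is invertible.

We shall use the following standard device. Adding a multiple of the identity in this way goes back to [8]; see also [11].

**Lemma 3.1.** *Let $G$ be a $C^1$ map from an open subset of $S$ into $S$, with invertible derivative everywhere. If $x\mapsto G(x)+\lambda x$ is injective for every $\lambda>0$, then $G$ is injective.*

**Proof.** Suppose that $G(a)=G(b)=c$ with $a\neq b$. By the implicit function theorem, for small $\lambda>0$ the equation $G(x)+\lambda x=c$ has one solution near $a$ and another near $b$. This is a contradiction. □

### 3.1. Maps on rectangles

The first result determines the conservation laws under which the Gale–Nikaidô theorem survives.

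**Theorem 3.1.** *For a nonzero subspace $S\subseteq\mathbb R^n$, the following statements are equivalent:*

(a) *$S$ has a basis whose members have pairwise disjoint supports.*

(b) *Every $P_\#$-map over $S$ on an open rectangle is injective on each class.*

(c) *Every polynomial $P_\#$-map over $S$ of degree at most three, on a bounded open rectangle, is injective on each class.*

**Proof.** (a) $\Longrightarrow$ (b): Let $v^1,\dots,v^r$ be such a basis, and let $a\in\Omega$. The set of $t\in\mathbb R^r$ with $a+\sum_j t_jv^j\in\Omega$ is an open rectangle. If $x=\sum_j\xi_jv^j$ and $y=\sum_j\eta_jv^j$, then $x\circ y\le0$ if and only if $\xi\circ\eta\le0$. So, in this basis, the Jacobian of the reduced map is a $P$-matrix at every point. Theorem 1.2 now applies.

(b) $\Longrightarrow$ (c): This is immediate.

(c) $\Longrightarrow$ (a): Let $b^i$ be the orthogonal projection of $e^i$ on $S$. These vectors span $S$, and $x_i=\langle b^i,x\rangle$ for $x\in S$. Suppose first that any two of them are parallel or orthogonal. Pick one nonzero $b^j$ in each direction that occurs. The chosen vectors form a basis of $S$. Their supports are disjoint, because the $i$th coordinate of $b^j$ is $\langle b^i,b^j\rangle$.

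Thus, if (a) fails, we may assume that $b^1$ and $b^2$ are linearly independent and not orthogonal. Let $U$ be their span, and let $c,d$ be an orthonormal basis of $U$ with $d=b^1/\|b^1\|$. Write the elements of $S$ as $sc+td+w$, with $w\in S\cap U^\perp$. The first coordinate of such an element is $t\|b^1\|$. For $0<\varepsilon<1$, define $G_\varepsilon:S\to S$ by
$$G_\varepsilon(sc+td+w)=(st-\varepsilon s^3)\,c+\tfrac12(t^2-s^2)\,d+w .$$
Since $b^1\ne0$, the subspace $S$ has a complement contained in $\{x:x_1=0\}$. Let $\Pi$ be the projection onto $S$ along this complement, so that $\Pi$ preserves the first coordinate. Put
$$F_\varepsilon(x)=G_\varepsilon(\Pi x),\qquad \Omega=(0,2)\times(-2,2)^{n-1}.$$
The points $c+\varepsilon d$ and $-c+\varepsilon d$ lie in $S\cap\Omega$ and have the same image. It remains to prove that $F_\varepsilon$ is a $P_\#$-map over $S$ for small $\varepsilon$.

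On $\Pi(\Omega)$ we have $t>0$ and $|s|\le\kappa$, for some constant $\kappa$. Let $L$ be the derivative of $G_\varepsilon$ at such a point, and set $\tau=\sqrt{s^2+t^2}$. For $p\in U$ and $q\in S\cap U^\perp$,
$$L(p+q)=\tau Qp-3\varepsilon s^2\langle c,p\rangle c+q,$$
where $Q$ is the rotation of $U$ with matrix $\tau^{-1}\begin{pmatrix}t&s\\-s&t\end{pmatrix}$ in the basis $c,d$. In particular, $\langle p,Qp\rangle\ge0$. We must show that $L$ has the $P$-property.

Suppose that $z=p+q$ is a unit vector with $z\circ Lz\le0$. Summing the coordinates gives $\|q\|^2\le3\varepsilon s^2$. Since $|s|\le\min\{\tau,\kappa\}$, it follows that
$$\|q\|\le\kappa\sqrt{3\varepsilon},\qquad \|\tau^{-1}Lz-Qp\|\le3\varepsilon\kappa+\sqrt{3\varepsilon}.$$
If this happens for arbitrarily small $\varepsilon$, we can pass to a limit in $p$ and $Q$. We obtain a unit vector $p\in U$ and a rotation $Q$ of $U$ with $p\circ Qp\le0$ and $\langle p,Qp\rangle\ge0$. Hence $p\circ Qp=0$. So $p,Qp$ is an orthonormal basis of $U$, and
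$$\langle b^i,p\rangle\langle b^i,Qp\rangle=0\qquad(i=1,2).$$
Each of $b^1,b^2$ is therefore a multiple of $p$ or of $Qp$. This makes them parallel or orthogonal, a contradiction. Thus (c) fails. □

**Remark 3.1.** The subspace $\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$ does not satisfy (a). In the resulting example, each Jacobian has rank two and so has a $P$-extension, by Theorem 2.1. Thus even pointwise $P$-extensions do not ensure injectivity on classes.

For the matrices considered in [9], no restriction on $S$ is needed.

**Theorem 3.2.** *Let $F$ be a $P_\#$-map over $S$ on an open rectangle. Suppose that every $F'(x)$ is a $Z$-matrix or, more generally, has nonnegative principal minors. Then $F$ is injective on each class.*

**Proof.** A $P_\#$-matrix which is a $Z$-matrix has nonnegative principal minors (Corollary 2.2 and Section 2.4 of [9]). So, in either case, $F'(x)+\lambda I$ is a $P$-matrix for all $\lambda>0$. By Theorem 1.2, $x\mapsto F(x)+\lambda x$ is injective. The conclusion follows by applying Lemma 3.1 to the reduced maps. □

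### 3.2. Maps on the whole space

The example in Theorem 3.1 uses two points close to the boundary of the rectangle. When there is no boundary, we have the following.

**Theorem 3.3.** *Let $F:\mathbb R^n\to S$ be a $P_\#$-map over $S$. Then $F$ is injective on each class, provided that one of the following holds:*

(a) *$F'$ is bounded on each class.*

(b) *$\dim S\le2$.*

**Proof.** Let $G:S\to S$ be a reduced map and let $r=\dim S$. The case $r=0$ is trivial. If $r=1$, then $G$ has positive derivative. So let $n\ge r\ge2$.

(a): Let $\lambda>0$. By Corollary 2.1, every eigenvalue $\mu$ of $G'(x)$ satisfies $|\mu+\lambda|\ge\lambda\sin(\pi/n)$. Hence
$$|\det(G'(x)+\lambda I)|\ge\bigl(\lambda\sin(\pi/n)\bigr)^r .$$
Since $G'$ is bounded, Cramer's rule shows that $(G'(x)+\lambda I)^{-1}$ is bounded in $x$. Hadamard's theorem (see [16]) states that a $C^1$ map of $\mathbb R^r$ into itself with uniformly bounded inverse Jacobian is a homeomorphism. So $x\mapsto G(x)+\lambda x$ is injective, and Lemma 3.1 applies.

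(b): By Corollary 2.1, $-G'(x)$ has no eigenvalue in $[0,\infty)$. By Theorem 1.3, $-G$ is injective. □

### 3.3. Chamberland's conjecture

Part (b) above needs no bound on the Jacobian, since in the plane it suffices to keep the real eigenvalues away from zero. We now show that this is false in dimension three, even if the whole spectrum lies in a fixed annulus.

The idea is to map $\mathbb R^3$ into a half-space by a map whose Jacobians are diagonally similar to orthogonal matrices. The half-space is then wound around a line in its boundary. The diagonal similarity involves only a coordinate which the winding leaves alone.

**Theorem 3.4.** *Let $h=\sqrt{x_1^2+e^{-2x_3}}$, and define $F:\mathbb R^3\to\mathbb R^3$ by*
$$F(x)=\left(\frac{h^3-3hx_2^2}{h^2+x_2^2},\ \ \frac{3h^2x_2-x_2^3}{h^2+x_2^2},\ \ x_3+\log(x_1+h)\right).$$
*Then $F$ is real analytic and the following statements hold:*

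(a) *$\det F'(x)=3$ for all $x\in\mathbb R^3$.*

(b) *For all $x\in\mathbb R^3$, every complex eigenvalue $\mu$ of $F'(x)$ satisfies $1\le|\mu|\le3$.*

(c) *$F(0,\sqrt3,0)=F(0,-\sqrt3,0)$.*

**Proof.** Since $h>|x_1|$, the map $F$ is defined and real analytic on $\mathbb R^3$. We have $F(x)=\Psi(\Phi(x))$, where
$$\Phi(x)=\bigl(h,\ x_2,\ x_3+\log(x_1+h)\bigr),$$
$$\Psi(r\cos\theta,\ r\sin\theta,\ w_3)=(r\cos3\theta,\ r\sin3\theta,\ w_3)\qquad(r>0).$$
The map $\Phi$ takes its values in the half-space $\{w:w_1>0\}$, on which $\Psi$ is analytic.

Put $\rho=e^{-x_3}$, so that $h^2=x_1^2+\rho^2$. Then
$$\frac{\partial h}{\partial x_1}=\frac{x_1}{h},\qquad \frac{\partial h}{\partial x_3}=-\frac{\rho^2}{h}.$$
Using $\rho^2=(h-x_1)(h+x_1)$, we also get
$$\frac{\partial\Phi_3}{\partial x_1}=\frac1h,\qquad \frac{\partial\Phi_3}{\partial x_3}=1-\frac{\rho^2}{h(h+x_1)}=\frac{x_1}{h}.$$
Fix $x$ and let $D=\operatorname{diag}(1,1,\rho)$. The formulas above give
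$$D\,\Phi'(x)\,D^{-1}=\begin{pmatrix}x_1/h&0&-\rho/h\\0&1&0\\ \rho/h&0&x_1/h\end{pmatrix}=:Q,$$
which is an orthogonal matrix of determinant $1$.

Next, let $N=\Psi'(\Phi(x))$. The derivative of $\Psi$ preserves lengths in the radial and vertical directions, and triples them in the angular direction. It keeps these directions orthogonal and preserves orientation. So $N$ has singular values $1,1,3$ and determinant $3$. Moreover, $N$ is block diagonal with blocks of orders $2$ and $1$, and hence it commutes with $D$. Therefore
$$D\,F'(x)\,D^{-1}=N\,D\,\Phi'(x)\,D^{-1}=NQ .$$
This proves (a). The matrix $NQ$ has singular values $1,1,3$, so $\|z\|\le\|NQz\|\le3\|z\|$ for all $z\in\mathbb C^3$. Taking $z$ to be an eigenvector proves (b).

Finally, $h=1$ at both points in (c), and both are mapped to $(-2,0,0)$. □

**Corollary 3.1.** *For a positive integer $n$, the following statements are equivalent:*

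(a) *Every $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ whose Jacobian eigenvalues are bounded away from zero in modulus is injective.*

(b) *$n\le2$.*

**Proof.** For $n=1$, statement (a) follows from Rolle's theorem. For $n=2$, it is the result of [4], and it is also contained in Theorem 1.3. For $n\ge3$, the product of the map of Theorem 3.4 with the identity of $\mathbb R^{n-3}$ violates (a). □

**Remark 3.2.** The fibres can even be infinite. In the proof of Theorem 3.4, replace $\Psi$ by
$$\Psi(w)=(e^{w_1}\cos w_2,\ e^{w_1}\sin w_2,\ w_3).$$
The singular values of $N$ become $e^h,e^h,1$. So all eigenvalues of $F'(x)$ still have modulus at least $1$, while $F$ is $2\pi$-periodic in $x_2$.

We close by recording a case that is not settled here.

**Remark 3.3.** We do not know whether the conclusion of Theorem 3.3 holds when $\dim S\ge3$ and the Jacobian is unbounded. Theorem 3.4 does not decide this. On the plane $x_2=0$, its Jacobian has the eigenvalues $(x_1\pm i\rho)/h$, whose arguments approach $\pm\pi$. By Corollary 2.1, that map is not the reduced map of any $P_\#$-map.
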